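# HOW MANY COORDINATES DOES RIEMANNIAN AMSGRAD NEED? A TOPOLOGICAL LOWER BOUND FOR MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive methods on manifolds can avoid computing vector transports by storing their momentum as a list of coordinates. The RAMSGrad algorithm stores $d$ coordinates on a $d$-dimensional manifold, and its known regret guarantee needs a momentum parameter that decays to zero. This paper determines how many coordinates are needed when that parameter is a positive constant. We allow every locally bounded linear rule for encoding and decoding tangent vectors that depends only on the current point, continuous or not. The losses are adversarial, Lipschitz, and geodesically convex on a compact convex domain containing the iterates. The least number of coordinates giving sublinear regret on all such domains is $d$ if the manifold is parallelizable. Otherwise it is the immersion dimension, the least $N$ for which the manifold immerses in $\mathbb R^N$. With fewer coordinates, every rule has linear regret on some ball. With this many, a smooth rule attains $O(\sqrt T)$ regret for suitable parameters. For example, $\mathbb{RP}^d$ needs exactly $2d-1$ coordinates when $d\ge2$ is a power of two.

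## 1 INTRODUCTION

Many learning problems have parameters that are unit vectors, subspaces, low-rank matrices or positive definite matrices. Such parameters range over a Riemannian manifold $\mathcal M$. An optimizer that sees losses $F_1,F_2,\dots$ one at a time and chooses points $x_1,x_2,\dots$ in a domain $\mathcal X\subset\mathcal M$ is commonly assessed by its regret

$$Reg_T=\sum_{t=1}^TF_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^TF_t(x).\tag{1}$$

Momentum methods average gradients that lie in different tangent spaces. Vector transport by parallelization (Huang et al., 2015; 2017) makes this inexpensive: choose a basis of each tangent space and average the coordinates. Anonymous (2027), which we call the source paper, builds RAMSGrad on this idea. It presents the method as applicable to all embedded submanifolds and counts the small number of coordinates among its advantages. Its sublinear regret bound uses a geometrically decaying momentum parameter $\beta_{1t}$.

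Decaying momentum also appears in the regret analyses of Reddi et al. (2018) in Euclidean space, Bécigneul & Ganea (2019) on product manifolds, and Zangrando et al. (2026) on the Stiefel manifold. Alacaoglu et al. (2020) showed that Euclidean AMSGrad does not need it. Sakai & Iiduka (2025) store momentum in ambient coordinates and prove stationarity guarantees. Lezcano-Casado (2020) identified a nontrivial tangent bundle as an obstacle to defining adaptive terms globally, and avoided it by discarding a set of measure zero. Continuous redundant frames on vector bundles were studied by Freeman et al. (2012) and Ballas et al. (2023).

These works leave open whether topology restricts the *performance* of such an optimizer, since an implementation is free to use discontinuous bases. We show that it does, and we find the exact restriction. Our adversary steers the iterates around closed loops, an idea that Barakat et al. (2026) and Soleymani et al. (2026) use for gradient descent. There the regret comes from the circulation of a given smooth field. Here the coordinates may be arbitrarily irregular, and the main task is to find a harmful loop without controlling them.

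Our results concern nonincreasing momentum parameters with a positive limit, in the setting of Assumptions 3.1–3.3:

- We characterize the linear, point-dependent representations of momentum for which RAMSGrad has sublinear regret. They are those for which encoding at one point and decoding at a nearby point tends to the identity.
- We prove that the least number of coordinates in such a representation is $d$ on a parallelizable manifold, and the immersion dimension on any other manifold. Thus, for orthonormal bases, the decay of $\beta_{1t}$ in the source paper can be dropped exactly when the bases vary continuously.
- We apply this to spheres, projective spaces, fixed-rank matrices and the manifolds of the source paper. Its bases on $\mathrm{St}(n,p)$, $2\le p\le n-2$, give linear regret however the orthogonal complement is chosen as a function of the point.

Section 2 collects the background. Section 3 states the algorithm and the regret bounds, Section 4 treats examples, and Section 5 concludes. All proofs are in the appendix.

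## 2 PRELIMINARIES

The operations $\odot$, $\oslash$, $\sqrt{\cdot}$ and $\max$ act on vectors entry by entry, and $w^{(i)}$ is the $i$-th entry of $w$. Norms of linear maps are operator norms.

### 2.1 RIEMANNIAN OPTIMIZATION

Throughout, $\mathcal M$ is a smooth connected Riemannian manifold of dimension $d$ without boundary. For nearby points, $P_{x\to y}$ is parallel transport along the minimizing geodesic.

A *convex domain* is a compact set $\mathcal X\subset\mathcal M$ with two properties. Any two of its points are joined by a unique minimizing geodesic, which lies in $\mathcal X$. Moreover, $(x,y)\mapsto\mathrm{Exp}_x^{-1}y$ is smooth near $\mathcal X\times\mathcal X$. All sufficiently small closed balls around a point qualify. A function is geodesically convex on $\mathcal X$ if it is convex along these geodesics.

### 2.2 PARALLELIZATIONS AND IMMERSIONS

Let $\nu(\mathcal M)$ be the least $N$ for which there is a smooth family of injective linear maps $\mathrm T_x\mathcal M\to\mathbb R^N$, $x\in\mathcal M$. The manifold is *parallelizable* when $\nu(\mathcal M)=d$. Its *immersion dimension* is the least $N$ for which it admits a smooth map into $\mathbb R^N$ with everywhere injective differential. We use these classical facts.

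- **(T1)** For $N>d$, $\mathcal M$ immerses in $\mathbb R^N$ if and only if $\nu(\mathcal M)\le N$ (Hirsch, 1959).
- **(T2)** For $d\ge2$, $\mathcal M$ immerses in $\mathbb R^{2d-1}$ (Whitney, 1944). If $d\ge 2$ is a power of two, $\mathbb{RP}^d$ does not immerse in $\mathbb R^{2d-2}$ (Milnor & Stasheff, 1974, §4).
- **(T3)** The sphere $S^d$, $d\ge1$, is parallelizable only for $d=1,3,7$ (Bott & Milnor, 1958; Kervaire, 1958).
- **(T4)** The Stiefel manifold $\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^TX=I\}$ is parallelizable for $2\le p<n$ (Sutherland, 1964; see also Smith, 1978).
- **(T5)** For $2\le p\le n-2$, the projection $\mathrm{St}(n,p+1)\to\mathrm{St}(n,p)$ has a continuous section only if $(n,p)$ is $(7,2)$ or $(8,3)$ (Whitehead, 1962).

### 2.3 EXISTING REPRESENTATIONS OF MOMENTUM

A *representation with $N$ coordinates* assigns to each $x\in\mathcal M$ linear maps

$$A_x:\mathrm T_x\mathcal M\to\mathbb R^N,\qquad B_x:\mathbb R^N\to\mathrm T_x\mathcal M,\qquad B_xA_x=\mathrm{id},\tag{2}$$

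whose norms are bounded on compact sets. No continuity or measurability is required.

The intrinsic representation of the source paper is the case where $N=d$, $B_x$ is an orthonormal basis and $A_x=B_x^{-1}$. In the extrinsic representation, $A_x$ is the inclusion into an ambient space and $B_x$ is the orthogonal projection. Definition (2) also covers oblique bases and redundant frames.

## 3 RAMSGRAD WITH AN ARBITRARY REPRESENTATION

We first state RAMSGrad for a general representation and then decide when its regret is sublinear.

### 3.1 ALGORITHM DESIGN

For an orthonormal basis, Algorithm 1 is Algorithm 2 of the source paper, with $w_t$ standing for $\sqrt{\hat v_t}$.

**Algorithm 1** RAMSGrad with representation $(A,B)$

**Require:** $x_1$; parameters $\{\alpha_t\}$, $\{\beta_{1t}\}$, $\beta_2$, $\{\phi(t)\}$, $\varepsilon$.

Set $m_0=v_0=w_0=0\in\mathbb R^N$. For $t=1,\dots,T$:

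1. $g_t=\operatorname{grad}F_t(x_t)$ and $h_t=A_{x_t}g_t$;
2. $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})h_t$;
3. $v_t=\beta_2v_{t-1}+(1-\beta_2)h_t\odot h_t$;
4. $w_t=\max(w_{t-1},\sqrt{v_t})$, with largest entry $w^+$ and smallest entry $w^-$;
5. if $w^+-w^->\phi(t)$, replace $w_t$ by $w^+-\phi(t)(w^+-w_t)/(w^+-w^-)$;
6. $\eta_t=-\alpha_tB_{x_t}\big(m_t\oslash(w_t+\varepsilon)\big)$ and $x_{t+1}=\mathrm{Exp}_{x_t}(\eta_t)$.

Step 5 preserves the largest entry and lowers none. Hence $s_t:=\varepsilon+\max_iw_t^{(i)}$ is nondecreasing, and

$$\max\{\varepsilon,\ s_t-\phi(t)\}\le w_t^{(i)}+\varepsilon\le s_t.\tag{3}$$

A gradient stored at $x$ is later read at $y$ through the map $B_yA_x$. We define the *defect* of the representation at $\bar x$ by

$$\delta(\bar x)=\lim_{r\downarrow0}\ \sup\big\{\|B_yA_x-P_{x\to y}\|:\ \mathrm{dist}(x,\bar x)\le r,\ \mathrm{dist}(y,\bar x)\le r\big\}.$$

For an orthonormal basis, $\delta(\bar x)=0$ says exactly that the basis is continuous at $\bar x$. In general, zero defect does not force $A$ and $B$ to be continuous.

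### 3.2 CONVERGENCE ANALYSIS

**Assumption 3.1.** *The parameters are $\alpha_t=\alpha/t^b$ and $\phi(t)=C/t^a$, with $a,b\in(0,1)$, $\alpha,C,\varepsilon>0$ and $\beta_2\in[0,1)$. The sequence $\beta_{1t}\in[0,1)$ is nonincreasing, with first term $\beta_1$ and limit $\beta$.*

**Assumption 3.2.** *Each $F_t$ is differentiable near a convex domain $\mathcal X$, is geodesically convex on $\mathcal X$, and satisfies $\|\operatorname{grad}F_t\|\le G$ on $\mathcal X$.*

**Assumption 3.3.** *The iterates $x_1,\dots,x_T$ are defined and lie in $\mathcal X$.*

The source paper asks for convexity on all of $\mathcal M$. On a compact manifold this allows only constant losses, so we work on a domain, as Bécigneul & Ganea (2019) do.

Assumption 3.1 is in force from now on. A loss sequence is *admissible* if Assumptions 3.2 and 3.3 hold. A representation is *no-regret* if, for every $\mathcal X$, $x_1\in\mathcal X$ and $G$, the supremum of $Reg_T$ over admissible sequences is $o(T)$.

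**Theorem 3.4** (Linear regret). *Suppose that $\beta>0$ and $\delta(\bar x)>0$. Let $\mathcal X$ be the closed ball around $\bar x$ of any sufficiently small radius $r$. For every $x_1$ in its interior, every $G>0$ and all sufficiently large $T$, some admissible sequence of smooth losses gives*

$$Reg_T\ge c\,G\,r\,T.$$

*The constant $c>0$ depends only on $\beta$, $\beta_2$, $N$, $\delta(\bar x)$ and a bound for $\|A_x\|,\|B_x\|$ near $\bar x$.*

*Proof.* See Appendix 6.2. □

The algorithm is deterministic, so these losses can be fixed before the run. A defect at a single point suffices. In particular, confining the discontinuities to a set of measure zero does not help.

**Theorem 3.5** (Sublinear regret). *Fix $\mathcal X$ and $G$. The following bounds hold uniformly over admissible sequences.*

*(i) If $\beta=0$, or if $\delta=0$ on $\mathcal X$, then $Reg_T\le o(T)$.*

*(ii) If $x\mapsto A_x$ is smooth, then $Reg_T\le O(T^{\max\{b,\,1-b,\,1-a\}})$. This is $O(\sqrt T)$ when $b=1/2\le a$.*

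*Proof.* See Appendix 6.3. □

This upper bound adapts the summation by parts of Alacaoglu et al. (2020). Together with Theorem 3.4, it leads to our main result.

**Theorem 3.6** (The number of coordinates). *Suppose that $\beta>0$.*

*(i) A representation is no-regret if and only if its defect vanishes everywhere.*

*(ii) If $N<\nu(\mathcal M)$, every representation with $N$ coordinates has a point of defect at least $1$, at which Theorem 3.4 applies.*

*(iii) If $N\ge\nu(\mathcal M)$, there is a smooth representation with $N$ coordinates, to which Theorem 3.5(ii) applies.*

*Hence the least number of coordinates in a no-regret representation is $d$ if $\mathcal M$ is parallelizable, and the immersion dimension of $\mathcal M$ otherwise.*

*Proof.* See Appendix 6.4. □

Theorem 3.5 of the source paper contains a term proportional to $\sum_t\beta_{1t}\sum_i w_t^{(i)}/\alpha_t$, which makes its bound uninformative for constant momentum. On a manifold that is not parallelizable, no better analysis can give sublinear regret in our setting, whichever bases are used. The threshold depends only on the smooth manifold, and not on its metric or on the value of $\beta>0$.

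It is essential that the representation depends only on the current point. Additional state removes the obstruction, as the following variant of dynamic trivializations (Lezcano-Casado, 2020) shows.

**Proposition 3.7.** *Let $\varrho>0$ be smaller than half the injectivity radius on $\mathcal X$. Store an anchor point $p$, initially $x_1$, with an orthonormal basis at $p$. Use its parallel translates along geodesics from $p$ as the bases in Algorithm 1. Whenever $\mathrm{dist}(x_t,p)>\varrho$, reset $p$ to $x_t$ with any orthonormal basis, leaving $m,v,w$ unchanged. Then the bound of Theorem 3.5(ii) holds with $N=d$.*

*Proof.* See Appendix 6.3. □

## 4 EXAMPLES

In this section $\beta>0$, and upper bounds use $b=1/2\le a$. Table 1 summarizes the consequences of Theorem 3.6.

**Table 1:** The least number of coordinates, and the worst-case regret with exactly $d$ coordinates. "Linear" means linear on some ball.

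| Manifold | $\nu(\mathcal M)$ | Regret with $N=d$ |
|---|---|---|
| SPD matrices, Poincaré ball | $d$ | $O(\sqrt T)$ for the source paper's bases |
| $S^d$, $d\ne1,3,7$ | $d+1$ | linear for every representation |
| $\mathbb{RP}^d$, $d=2^k\ge2$ | $2d-1$ | linear for every representation |
| $n\times n$ matrices of rank $r\ge1$, $n-r=2^k\ge2$ | at least $d+n-r$ | linear for every representation |
| $\mathrm{St}(n,p)$, $2\le p\le n-2$ | $d$ | linear for the source paper's bases; $O(\sqrt T)$ for smooth bases |

### 4.1 SPD MATRICES, THE POINCARÉ BALL, SPHERES AND PROJECTIVE SPACES

The source paper's Cholesky basis on SPD matrices and its rescaled canonical basis on the Poincaré ball are smooth. Constant momentum is therefore safe for them. The second row follows from (T3) and the inclusion $S^d\subset\mathbb R^{d+1}$. The third follows from (T1) and (T2), and (T2) also shows that no manifold with $d\ge2$ needs more than $2d-1$ coordinates.

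### 4.2 FIXED-RANK MATRICES

**Proposition 4.1.** *Let $\mathcal M$ consist of the $m\times n$ matrices of rank $r$, where $1\le r<\min(m,n)$, so that $d=r(m+n-r)$. If $0\le j\le\min(m,n)-r$ and $\binom{m+n-2r+1+j}{j}$ is odd, then $\nu(\mathcal M)\ge d+j$.*

*Proof.* See Appendix 6.5. □

Taking $j=1$ shows that $d$ coordinates never suffice when $m+n$ is odd. For $m=n$ and $j=n-r=2^k\ge2$, the coefficient $\binom{3\cdot2^k+1}{2^k}$ is odd by Lucas' theorem. This gives the fourth row.

### 4.3 THE STIEFEL MANIFOLD

The source paper uses the orthonormal basis

$$\{X(e_ie_j^T-e_je_i^T)/\sqrt2:\ i<j\le p\}\ \cup\ \{X_\perp\tilde e_ie_j^T:\ i\le n-p,\ j\le p\},\tag{4}$$

where $[X\ X_\perp]$ is orthogonal and $e_j,\tilde e_i$ are canonical vectors.

**Proposition 4.2.** *If $2\le p\le n-2$, then for every rule $X\mapsto X_\perp$ the basis (4) has positive defect at some point.*

*Proof.* See Appendix 6.5. □

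Here the failure lies in the form of the basis, since smooth bases exist by (T4). The range includes $\mathrm{St}(40,30)$, on which the source paper tests joint diagonalization with decaying momentum.

## 5 CONCLUSIONS

With momentum that does not decay, RAMSGrad can achieve sublinear regret from a linear, point-dependent representation exactly when the tangent bundle embeds linearly in the coordinate space. The cost ranges from $d$ to $2d-1$ coordinates, and both ends occur. The lower bound is adversarial. It makes no claim about independent samples, or about methods that use parallel transport or keep further state. A natural next question is the exact trade-off between the number of coordinates and the number of extra discrete states.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

There are no experiments. The appendix proves all results from (T1)–(T5) and standard properties of geodesics and Stiefel–Whitney classes.

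## REFERENCES

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020.

Anonymous. Adaptive optimization algorithms on manifolds. Under review at *ICLR*, 2027.

S. A. Ballas, T. Needham, and C. Shonkwiler. On the existence of Parseval frames for vector bundles. arXiv:2312.13488, 2023.

A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

G. Bécigneul and O.-E. Ganea. Riemannian adaptive optimization methods. *ICLR*, 2019.

R. Bott and J. Milnor. On the parallelizability of the spheres. *Bull. Amer. Math. Soc.*, 64:87–89, 1958.

D. Freeman, D. Poore, A. R. Wei, and M. Wyse. Moving Parseval frames for vector bundles. arXiv:1203.1370, 2012.

M. W. Hirsch. Immersions of manifolds. *Trans. Amer. Math. Soc.*, 93:242–276, 1959.

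W. Huang, P.-A. Absil, and K. A. Gallivan. A Riemannian symmetric rank-one trust-region method. *Math. Program.*, 150:179–216, 2015.

W. Huang, P.-A. Absil, and K. A. Gallivan. Intrinsic representation of tangent vectors and vector transports on matrix manifolds. *Numer. Math.*, 136:523–543, 2017.

M. Kervaire. Non-parallelizability of the $n$-sphere for $n>7$. *Proc. Nat. Acad. Sci. USA*, 44:280–283, 1958.

M. Lezcano-Casado. Adaptive and momentum methods on manifolds through trivializations. arXiv:2010.04617, 2020.

J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

H. Sakai and H. Iiduka. A general framework of Riemannian adaptive optimization methods with a convergence analysis. arXiv:2409.00859, 2025.

L. Smith. The parallelizability of the Stiefel manifolds $V_k(R^n)$: $k\ge3$. *Proc. Amer. Math. Soc.*, 69:201–202, 1978.

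A. Soleymani, G. Farina, and P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

W. A. Sutherland. A note on the parallelizability of sphere-bundles over spheres. *J. London Math. Soc.*, 39:55–62, 1964.

G. W. Whitehead. Note on cross-sections in Stiefel manifolds. *Comment. Math. Helv.*, 37:239–240, 1962.

H. Whitney. The singularities of a smooth $n$-manifold in $(2n-1)$-space. *Ann. of Math.*, 45:247–293, 1944.

E. Zangrando, M. Sutti, and F. Tudisco. Stiefel-AdamW: Geometry-aware AdamW for linear factorization blocks. arXiv:2609.21039, 2026.

## 6 APPENDIX

### 6.1 CONVENTIONS AND LEMMAS

On a convex domain we identify all tangent spaces isometrically with $\mathbb R^d$, by parallel transport along geodesics from one base point. In the lower bound the base point is $\bar x$. The identification is smooth, so $P_{x\to y}\to I$ uniformly as $\mathrm{dist}(x,y)\to0$.

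The maps $A_x,B_x$ become matrices with norms at most some $K\ge1$. Put $Q_x=I-A_xB_x$. By (2),

$$Q_x^2=Q_x,\qquad B_xQ_x=0,\qquad\|Q_x\|\le1+K^2.\tag{5}$$

#### 6.1.1 Lemma 6.1

**Lemma 6.1** (Losses with a prescribed gradient). *For each $\bar x$ there are $r_0,\Lambda>0$ with the following property. Let $\mathcal X$ be the closed ball of radius $r\le r_0$ around $\bar x$. Then $\mathcal X$ is a convex domain, and for $x\in\mathcal X$ and $g\in\mathrm T_x\mathcal M$ the smooth function*

$$F_{x,g}(q)=\langle g,\mathrm{Exp}_x^{-1}q\rangle+\tfrac{\Lambda}{2}\|g\|\,\mathrm{dist}(x,q)^2$$

*is geodesically convex on $\mathcal X$. It has value $0$ and gradient $g$ at $x$, and its gradient has norm at most $2\|g\|$ on $\mathcal X$.*

*Proof.* By homogeneity, assume $\|g\|=1$. On a fixed small ball, compactness bounds the norm of the Hessian of the first term by a constant, which we call $\Lambda/2$. The Hessian of $\frac12\mathrm{dist}(x,\cdot)^2$ is the identity at $x$, so it is at least $\frac12I$ once $r_0$ is small. This gives convexity. The value and gradient at $x$ are immediate. The Hessian of $F_{x,g}$ is uniformly bounded, so the gradient bound follows after reducing $r_0$. □

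#### 6.1.2 Lemma 6.2

We next study a model of the algorithm with constant parameters and a scalar denominator. Fix $\beta\in(0,1)$ and $L\ge5$. A *model block* consists of

- points $p_1,\dots,p_L$ with $p_4=\dots=p_L$;
- vectors $u_1,\dots,u_L\in\mathbb R^d$ with $u_j=0$ for $j\ge4$;
- an initial momentum $\mathsf m_0\in\mathbb R^N$.

Its gradients and momenta are defined by

$$(1-\beta)\mathsf g_j=u_j-\beta B_{p_j}\mathsf m_{j-1},\qquad \mathsf m_j=\beta Q_{p_j}\mathsf m_{j-1}+A_{p_j}u_j.\tag{6}$$

Equivalently, $\mathsf m_j=\beta\mathsf m_{j-1}+(1-\beta)A_{p_j}\mathsf g_j$, with $\mathsf g_j$ chosen so that $B_{p_j}\mathsf m_j=u_j$.

Given points $x,y,z$ and $\xi\in\mathbb R^d$, we define four *cycles*, indexed by $p\in\{x,y\}$ and $k\in\{0,1\}$:

$$p_1=p,\qquad p_2=\dots=p_{k+2}=z,\qquad p_{k+3}=\dots=p_L=y.$$

Here $u_1=\xi$, $u_{k+2}=-\xi$, and all other $u_j$ vanish. Thus a cycle goes from $p$ to $z$, waits $k$ rounds, and returns to $y$.

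**Lemma 6.2.** *(i) There is $H\ge1$, depending only on $K$ and $\beta$, such that every model block satisfies*

$$\sum_j\|\mathsf g_j\|\le H\mu,\qquad\|\mathsf m_L\|\le H\beta^{L-3}\mu,\qquad\text{where }\mu=\|\mathsf m_0\|+\max_j\|u_j\|.$$

*(ii) When $\mathsf m_0=0$, at least one of the four cycles satisfies*

$$\Big\|\sum_j\mathsf g_j\Big\|\ge\frac{\beta^2}{8K^2}\,\|(B_yA_x-I)\xi\|.$$

*Proof.* (i) The first four rounds of (6) are linear in the data, with coefficients bounded in terms of $K$ and $\beta$. By (5), $\mathsf m_j=\beta^{j-3}Q_{p_4}\mathsf m_3$ for $j\ge4$, and $\mathsf g_j=0$ for $j\ge5$. Both bounds follow.

(ii) From (5) and (6),

$$\mathsf m_1=A_p\xi,\qquad\mathsf m_{k+2}=\beta^{k+1}Q_zA_p\xi-A_z\xi.$$

The term $B_{p_j}\mathsf m_{j-1}$ can be nonzero only on arrival at $z$ and on arrival at $y$, that is, for $j=2$ and $j=k+3$. Since $\sum_ju_j=0$,

$$\sum_j\mathsf g_j=-\frac{\beta}{1-\beta}S_k(p),\qquad S_k(p)=B_zA_p\xi+\beta^{k+1}B_yQ_zA_p\xi-B_yA_z\xi.$$

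Let $e=(A_x-A_y)\xi$ and

$$\Delta_k=S_k(x)-S_k(y)=B_ze+\beta^{k+1}B_yQ_ze.$$

Then

$$B_yQ_ze=\frac{\Delta_0-\Delta_1}{\beta(1-\beta)},\qquad B_ze=\frac{\Delta_1-\beta\Delta_0}{1-\beta}.$$

Using $B_yA_y=I$ and $I=Q_z+A_zB_z$, we get

$$(B_yA_x-I)\xi=B_ye=B_yQ_ze+B_yA_zB_ze.$$

Let $\Sigma=\max_{p,k}\|S_k(p)\|$. Since $\|\Delta_k\|\le2\Sigma$,

$$\|(B_yA_x-I)\xi\|\le\frac{4\Sigma}{\beta(1-\beta)}+\frac{4K^2\Sigma}{1-\beta}\le\frac{8K^2\Sigma}{\beta(1-\beta)}.$$

The cycle attaining $\Sigma$ proves the claim. □

The lemma uses nothing about $A_z$ and $B_z$ except (2) and their norms. This is why no regularity is needed in Theorem 3.4.

### 6.2 PROOF OF THEOREM 3.4

Take $r_0,\Lambda$ from Lemma 6.1, let $K$ bound the representation on the ball of radius $r_0$, and take $H$ from Lemma 6.2. Set

$$c_0=\frac{\beta^2\delta(\bar x)}{16K^2},\qquad\vartheta=\min\Big\{1,\frac{c_0}{8H}\Big\}.$$

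Choose $L\ge5$ with $2H\beta^{L-3}\le\vartheta/2$, and fix any $r\le\min\{r_0,\ c_0/(48\Lambda H)\}$.

All losses will have the form $F_t=F_{x_t,g_t}$, so it suffices to specify the vectors $g_t$. Terms $o(1)$ refer to $T\to\infty$ and are uniform over rounds and points. We take $T$ large throughout.

**Step 1: fixing the second moment.** Let $t_0=\lceil T/4\rceil$ and $t_1=\lceil T/2\rceil$. For $t<t_1$ put $g_t=0$, except that $g_{t_0}$ is a fixed vector of norm $G/2$. Then $x_{t_0}=x_1$. The largest entry of $w_{t_0}$ is $W=\sqrt{1-\beta_2}\,\|A_{x_1}g_{t_0}\|_\infty$. It does not depend on $T$, and (2) gives

$$\frac{\sqrt{1-\beta_2}\,G}{2K\sqrt N}\le W\le\frac{KG}{2}.\tag{7}$$

Between $t_0$ and $t_1$, both $m_t$ and $v_t$ decay geometrically. The iterates move a total distance $O(\alpha_{t_0})$ and so remain in $\mathcal X$. Also $m_{t_1-1}=o(1)$ and $v_{t_1-1}=o(1)$.

Put $s=W+\varepsilon$ and $\rho=W/(12KH)$. For $t\ge t_1$, let $\bar w_t$ be the value that $w_t$ would take if all further gradients were zero. Its entries lie in $[W-\phi(t),W]\subset[W/2,W]$, and the same holds for $w_{t_1-1}$.

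Suppose the gradients from round $t_1$ on satisfy

$$\|g_t\|\le3H\rho=W/(4K).\tag{8}$$

Then $\|h_t\|_\infty\le W/4$, so by induction every entry of $\sqrt{v_t}$ is at most $W/4$. Line 4 of the algorithm then leaves $w_{t-1}$ unchanged, and $w_t=\bar w_t$. By (7) and Lemma 6.1, these losses and $F_{t_0}$ satisfy Assumption 3.2.

**Step 2: exact steering.** For $t\ge t_1$ define

$$\tilde B_t=B_{x_t}\operatorname{diag}\big(s/(\bar w_t^{(i)}+\varepsilon)\big)=B_{x_t}+o(1).$$

The matrix $\tilde B_tA_{x_t}=I+o(1)$ is invertible. Given a target $q\in\mathcal X$, set

$$u=-\frac{s}{\alpha_t}\mathrm{Exp}_{x_t}^{-1}q,\qquad(1-\beta_{1t})g_t=(\tilde B_tA_{x_t})^{-1}\big(u-\beta_{1t}\tilde B_tm_{t-1}\big).\tag{9}$$

Then $\tilde B_tm_t=u$. As long as (8) holds, this gives $x_{t+1}=q$ exactly.

We apply (9) in blocks of $L$ rounds. The points of each block will be those of a model block with $\max_j\|u_j\|\le\rho$, and its vectors $u$ will be within $o(1)$ of the $u_j$. The recursion given by (9) and line 2 is linear in the incoming momentum and the vectors $u$. Its coefficients are within $o(1)$ of those in (6), because $\beta_{1t}\to\beta$. Since $L$ is fixed, its gradients and momenta are within $o(1)$ of those of the model block with the same bounded incoming momentum.

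If the incoming momentum has norm at most $\vartheta\rho$, Lemma 6.2(i) therefore gives

$$\sum_{t\in\text{block}}\|g_t\|\le2H\rho+o(1)\le3H\rho,\qquad\|m_{\rm out}\|\le\vartheta\rho/2+o(1)\le\vartheta\rho.\tag{10}$$

The first block has incoming momentum $o(1)$. By induction, (8) and (10) hold in every block, and every target is hit exactly.

**Step 3: choosing a cycle.** By the definition of the defect, there are points $x,y$ within distance $\alpha_T/T$ of $\bar x$ with $\|B_yA_x-I\|\ge\delta(\bar x)/2$. Choose $\xi$ with

$$\|\xi\|=\rho,\qquad\|(B_yA_x-I)\xi\|\ge\rho\,\delta(\bar x)/2,$$

and let $z=\mathrm{Exp}_{\bar x}(-\alpha_T\xi/s)$. By Lemma 6.2(ii), some cycle $(p,k)$ has a gradient sum $\Gamma$ with $\|\Gamma\|\ge c_0\rho$ when started from zero momentum. Put $\theta=\Gamma/\|\Gamma\|$ and $x_*=\mathrm{Exp}_{\bar x}(-r\theta)\in\mathcal X$.

First steer from $x_{t_1}$ to $p$ along the minimizing geodesic. Each block makes one move of length at most $\rho\alpha_T/s$ and then holds the position. These are blocks of the kind required in Step 2, and they take $O(T^b)$ rounds in total.

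Then repeat the chosen cycle, with $p$ as the target of the last round of each block. Use zero losses for the fewer than $L$ rounds left at the end.

Consider a cycle starting in round $t$, and let $\lambda=\alpha_T/\alpha_t\in[1/2,1]$. The points $x,y$ are within $o(\alpha_T)$ of $\bar x$, and the stepsize changes by a factor $1+o(1)$ within the block. So the vectors $u$ in (9) are

- $\lambda\xi+o(1)$ in the first round;
- $-\lambda\xi+o(1)$ in round $k+2$;
- $o(1)$ in every other round.

Step 2 thus applies, with the model cycle scaled by $\lambda$. By linearity and Lemma 6.2(i), the incoming momentum changes the model gradient sum by at most $H\vartheta\rho\le c_0\rho/8$. Hence

$$\sum_{t\in\text{block}}\langle g_t,\theta\rangle\ge\frac{c_0\rho}{2}-\frac{c_0\rho}{8}-o(1)\ge\frac{c_0\rho}{4}.\tag{11}$$

All iterates lie in $\mathcal X$, so the loss sequence is admissible.

**Step 4: the regret.** During the cycles $x_t$ is within $o(1)$ of $\bar x$. Therefore $\mathrm{Exp}_{x_t}^{-1}x_*=-r\theta+o(1)$, and

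$$F_t(x_t)-F_t(x_*)\ge r\langle g_t,\theta\rangle-\Lambda r^2\|g_t\|-o(1).$$

By (10), (11) and the choice of $r$, each cycle contributes at least

$$\frac{c_0\rho r}{4}-3\Lambda H\rho r^2-o(1)\ge\frac{c_0\rho r}{8}$$

to the regret against $x_*$. There are at least $T/(3L)$ cycles. Only $O(T^b)$ other rounds have a nonzero loss, and each contributes at least $-2Gr$. Consequently

$$Reg_T\ge\frac{c_0\rho r}{30L}\,T.$$

Substituting $\rho=W/(12KH)$ and (7) finishes the proof. □

### 6.3 PROOFS OF THEOREM 3.5 AND PROPOSITION 3.7

**Lemma 6.3.** *Suppose round $t$ of Algorithm 1 uses matrices $A_t,B_t$ of norm at most $K$ with $B_tA_t=I$. Put $e_1=0$ and $e_t=(B_t-B_{t-1})m_{t-1}$. Uniformly over admissible sequences,*

$$Reg_T\le O\Big(T^{\max\{b,1-b,1-a\}}+\sum_{t\le T}\beta_{1t}\|e_t\|\Big).$$

*Proof.* We have $\|m_t\|\le KG$ and $\varepsilon\le s_t\le\varepsilon+KG$. Also $\|\eta_t\|\le C_1\alpha_t$ with $C_1=K^2G/\varepsilon$.

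Fix $x_*\in\mathcal X$. Let $\psi=\frac12\mathrm{dist}(\cdot,x_*)^2$ and $\ell_t=\operatorname{grad}\psi(x_t)=-\mathrm{Exp}_{x_t}^{-1}x_*$. On $\mathcal X$, the function $\psi$ and its first two derivatives are bounded uniformly in $x_*$. Thus $\ell_t=O(1)$ and $\ell_{t+1}-\ell_t=O(\alpha_t)$. By convexity, it suffices to bound $\sum_t\langle g_t,\ell_t\rangle$.

Put $n_t=B_tm_t$, $n_0=0$ and $\gamma_t=\beta_{1t}/(1-\beta_{1t})$. Applying $B_t$ to line 2 gives

$$g_t=n_t+\gamma_t(n_t-n_{t-1})-\gamma_te_t.\tag{12}$$

The last term contributes $O(\sum_t\beta_{1t}\|e_t\|)$. The sequence $\gamma_t$ is bounded and nonincreasing, so summation by parts gives

$$\sum_{t\le T}\gamma_t\langle n_t-n_{t-1},\ell_t\rangle=\gamma_T\langle n_T,\ell_T\rangle+\sum_{t<T}\langle n_t,\gamma_t\ell_t-\gamma_{t+1}\ell_{t+1}\rangle=O(T^{1-b}).$$

For the first term of (12), inequality (3) yields $n_t=-(s_t/\alpha_t)\eta_t+O(\phi(t))$. Except in a bounded number of initial rounds, $\|\eta_t\|$ is below the injectivity radius on $\mathcal X$. For $t<T$ the step is then the minimizing geodesic from $x_t$ to $x_{t+1}$, and it lies in $\mathcal X$. Taylor's theorem gives

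$$\langle n_t,\ell_t\rangle\le\frac{s_t}{\alpha_t}\big(\psi(x_t)-\psi(x_{t+1})\big)+O(\alpha_t+\phi(t)).$$

Since $s_t/\alpha_t$ is nondecreasing, the first terms on the right sum to at most $(s_T/\alpha_T)\max_{\mathcal X}\psi=O(T^b)$. The remainders sum to $O(T^{1-b}+T^{1-a})$. The excluded rounds contribute $O(1)$. □

*Proof of Theorem 3.5.* We always have $\|e_t\|\le2K^2G$, so Lemma 6.3 settles the case $\beta=0$. For the other cases let

$$\omega(h)=\sup\{\|B_yA_x-I\|:\ x,y\in\mathcal X,\ \mathrm{dist}(x,y)\le h\}\le1+K^2.$$

The vector $m_{t-1}$ is a combination of the $A_{x_j}g_j$, $j<t$, with coefficients in $[0,\beta_1^{t-1-j}]$. Both $x_t$ and $x_{t-1}$ are within $C_1(t-j)\alpha_j$ of $x_j$. Writing

$$(B_{x_t}-B_{x_{t-1}})A_{x_j}=(B_{x_t}A_{x_j}-I)-(B_{x_{t-1}}A_{x_j}-I),$$

we obtain

$$\sum_{t\le T}\|e_t\|\le2G\sum_{j\le T}\Omega_j,\qquad\Omega_j=\sum_{i\ge1}\beta_1^{i-1}\omega(C_1i\alpha_j).$$

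If $\delta=0$ on $\mathcal X$, compactness gives $\omega(h)\to0$ as $h\to0$. Then $\Omega_j\to0$ by dominated convergence, which proves (i).

If $A$ is smooth, then $B_yA_x-I=B_y(A_x-A_y)$ gives $\omega(h)=O(h)$. Hence $\Omega_j=O(\alpha_j)$, which proves (ii). □

*Proof of Proposition 3.7.* The bases attached to anchors in $\mathcal X$ are uniformly Lipschitz within distance $\varrho$ of their anchors. So $e_t=O(\alpha_{t-1})$ in rounds without a reset, and $e_t=O(1)$ in the others. The iterates travel more than $\varrho$ between resets, so there are $O(\sum_{t\le T}\alpha_t)=O(T^{1-b})$ resets. Apply Lemma 6.3. □

### 6.4 PROOF OF THEOREM 3.6

Part (i) combines Theorems 3.4 and 3.5(i).

For (ii), suppose that $\delta(p)<1$ at every $p\in\mathcal M$. Each $p$ then has an open normal ball $U_p$ on which $\|B_yA_p-P_{p\to y}\|<1$. The maps $A_y^p=A_pP_{y\to p}$ depend smoothly on $y\in U_p$ and satisfy $\|B_yA_y^p-\mathrm{id}\|<1$.

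Take a smooth, locally finite partition of unity $\{\chi_p\}$ subordinate to $\{U_p\}$, and put

$$\bar A_y=\sum_p\chi_p(y)A_y^p.$$

This family is smooth. By the triangle inequality, $\|B_y\bar A_y-\mathrm{id}\|<1$ at every $y$. So $B_y\bar A_y$ is invertible and $\bar A_y$ is injective. Therefore $N\ge\nu(\mathcal M)$, which proves (ii).

For (iii), take a smooth injective family $\bar A_x:\mathrm T_x\mathcal M\to\mathbb R^N$, padding with zeros if necessary. Then $A_x=\bar A_x(\bar A_x^*\bar A_x)^{-1/2}$ and $B_x=A_x^*$ form a smooth representation.

The least number of coordinates is thus $\nu(\mathcal M)$. If $\mathcal M$ is not parallelizable, then $\nu(\mathcal M)>d$, and (T1) gives an immersion into $\mathbb R^{\nu(\mathcal M)}$. Conversely, the differential of an immersion into $\mathbb R^N$ shows that $\nu(\mathcal M)\le N$. □

### 6.5 PROOFS FOR SECTION 4

*Proof of Proposition 4.1.* Write $\mathrm{sw}$ for the total Stiefel–Whitney class. If $\mathrm T\mathcal M$ embeds in the trivial bundle of rank $N$, its complement $E$ has rank $N-d$, and $\mathrm{sw}(E)=\mathrm{sw}(\mathrm T\mathcal M)^{-1}$. The normal bundle of $\mathcal M$ in $\mathbb R^{m\times n}$ has the same class. This normal bundle is $U^\perp\otimes V^\perp$, where $U$ and $V$ are the column and row spaces.

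Let $q=\min(m,n)-r$. Map $\mathbb{RP}^q$ into $\mathcal M$ by sending a unit vector $\pm x\in\mathbb R^{q+1}$ to $\operatorname{diag}(I_{r-1},xx^T)$, padded with zeros. Let $\mathcal L$ be the tautological line bundle, and let $\tau$ generate $H^1(\mathbb{RP}^q;\mathbb Z_2)$.

Over $\mathbb{RP}^q$, the bundles $U^\perp\oplus\mathcal L$ and $V^\perp\oplus\mathcal L$ are trivial, of ranks $m'=m-r+1$ and $n'=n-r+1$. Since $\mathcal L\otimes\mathcal L$ is trivial, we have the identity of virtual bundles

$$U^\perp\otimes V^\perp=(m'-\mathcal L)(n'-\mathcal L)=m'n'+1-(m'+n')\mathcal L.$$

Thus $\mathrm{sw}(E)$ pulls back to $(1+\tau)^{-(m'+n')}$. The coefficient of $\tau^j$ is $\binom{m'+n'+j-1}{j}$ modulo $2$, and $\tau^j\ne0$ for $j\le q$. If this coefficient is odd, $E$ has a nonzero class in degree $j$, so $N-d\ge j$. □

*Proof of Proposition 4.2.* If the defect vanished everywhere, the basis (4) would be continuous, and so would $X\mapsto X_\perp$. The first column of $X_\perp$ would give a section as in (T5). This forces $(n,p)\in\{(7,2),(8,3)\}$, so that $n-p=5$.

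Now fix the last $p-1$ columns of $X$. The first column ranges over a sphere $S^5$, and the columns of $X_\perp$ form a continuous orthonormal basis of its tangent spaces. This contradicts (T3). □
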